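\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\idm}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ku}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\bf Random Davies generators with resonant Bohr frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a full-rank ensemble of random Lindblad operators obeying detailed balance with respect to a thermal state with $N$ distinct energy levels, whose differences may coincide in an arbitrary way. The mean transition rates are assumed comparable and the mean escape rates nearly equal. The main parameter is the number $B$ of distinct Bohr frequencies. If no non-zero frequency is much more degenerate than average, a typical eigenoperator spreads over a number of matrix units of order $1+N^3/B^2$, so that a localization transition occurs at $B\sim N^{3/2}$. Without this condition, $B\le N^{4/3-\theta}$ with $\theta>0$ still forces delocalization, and the exponent $4/3$ is optimal. For arbitrary distinct levels, the decay rates of coherences have a root-mean-square width of order $\sqrt{B/N^3}$. On this scale, and in the quadratic Wasserstein distance, their density approaches that of the superdecohered generator if and only if $B/N\to\infty$. For bounded $B/N$ we prove that the density is governed by an equation of Pastur type, and we find its limit for equally spaced levels.
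\end{abstract}

\section{Introduction}

A quantum system weakly coupled to a heat bath exchanges energy with it in portions $\omega=E_i-E_j$, called Bohr frequencies. In the weak coupling limit \cite{Davies} the dissipative part of its evolution is generated by
\begin{equation}\label{GKLS}
\cL(\rho)=\sum_{\omega,\alpha}\Big(L_{\omega\alpha}\rho L_{\omega\alpha}^\dagger-\frac12\{L_{\omega\alpha}^\dagger L_{\omega\alpha},\rho\}\Big),
\end{equation}
where the jump operator $L_{\omega\alpha}$ changes the energy by $\omega$. Such a Davies generator obeys quantum detailed balance with respect to the thermal state $\sigma$ \cite{Alicki,KFGV}. Transitions with a common frequency, which we call resonant, enter a single jump operator and interfere.

The spectra of unconstrained random Lindblad operators fill a lemon-shaped region of the complex plane \cite{Lemon}. Superdecoherence, which erases the off-diagonal part of the Kossakowski matrix, turns these operators into classical generators \cite{PRE}. Tarnowski, Chru\'sci\'nski, Denisov and \.Zyczkowski \cite{TCDZ} introduced ensembles obeying detailed balance, and proposed random matrix models for a maximally mixed, a generic and a partially degenerate $\sigma$. For generic $\sigma$ the generator is nearly classical: every off-diagonal matrix unit $\ku ij$ is an eigenoperator, and at high temperature the eigenvalues form a Gaussian of width of order $N^{-1/2}$. The sequel \cite{Faces} varies the rank, the violation of detailed balance and the degree of superdecoherence, with $\sigma=\idm/N$ as the reference state.

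The generic case of Ref.~\cite{TCDZ} requires both distinct levels and the absence of resonances. Many simple systems have the first property without the second, for example a harmonic oscillator, a particle in a box, or non-interacting spins with unrelated splittings. Resonances are known to affect the spectral gap. Temme \cite{Temme} showed that the gap of a Davies generator can be much smaller than that of its classical part, and Basso et al.\ \cite{Basso} proved that this requires a long arithmetic progression among the levels. Those results concern the slowest mode. Here we ask about the bulk of the spectrum: \emph{how many resonances are needed before a random Davies generator with non-degenerate $\sigma$ ceases to be classical?}

We answer this in terms of the number $B$ of distinct Bohr frequencies, under the conditions (\ref{A}) on the mean rates. Eigenoperators and eigenvalues have different thresholds. For spectra in which no non-zero frequency is much more degenerate than average, we prove the following picture.

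\begin{center}
\begin{tabular}{lll}
\hline
Number of frequencies & Typical eigenoperator & Spectral density\\
\hline
$B\gg N^{3/2}$ & close to one matrix unit & classical\\
$N\ll B\ll N^{3/2}$ & extended over a vanishing fraction of its sector & classical\\
$B=O(N)$ & extended over a positive fraction of its sector & of Pastur type\\
\hline
\end{tabular}
\end{center}

A sector is the span of the matrix units of one frequency. The last column holds for all non-degenerate spectra, and for these we also find the best exponent, $4/3$, below which $B$ alone guarantees delocalization.

The three rows correspond to the three phases of the Rosenzweig--Porter model \cite{RP}. Its intermediate phase was identified in Ref.~\cite{Kravtsov} and treated rigorously in Refs.~\cite{vSW,Benigni,CEH}. In those works a Wigner matrix is added to a matrix independent of it. Here the variances depend on the arithmetic of the levels, and the diagonal and off-diagonal parts share their randomness, so we give direct proofs. They adapt spectral averaging \cite{Wegner,SW}, the interlacing argument of Erd\H{o}s, Schlein and Yau \cite{ESY}, and the resolvent method for matrices with a variance profile \cite{Pastur,AEK}.

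Section~\ref{sec:QDB} recalls the constraints imposed by detailed balance, and Section~\ref{sec:ens} defines the ensemble. The results are stated in Section~\ref{sec:res}, and open problems are listed in Section~\ref{sec:concl}. The theorems are proved in Appendices~\ref{app:mom}, \ref{app:modes} and \ref{app:Pastur}. Appendix~\ref{app:ex} treats the examples.

\section{Quantum detailed balance and Bohr frequencies}\label{sec:QDB}

Let $\cE=\{E_1,\dots,E_N\}$ be a set of $N\ge2$ distinct real numbers, and let $\sigma=\sum_ip_i\ku ii$ with $p_i\propto e^{-\beta E_i}$. For each difference $\omega\in\cE-\cE$ put
\[
P_\omega=\{(i,j):E_i-E_j=\omega\},\qquad n_\omega=|P_\omega|,\qquad n_{ij}=n_{E_i-E_j}.
\]
We use the parameters
\begin{equation}
B=|\cE-\cE|=\sum_{i,j}\frac1{n_{ij}},\qquad \kappa=\frac BN,\qquad n_*=\max_{\omega\ne0}n_\omega .
\end{equation}
One has $2N-1\le B\le N^2-N+1$. The minimum is attained by equally spaced levels and the maximum in the absence of resonances. The average multiplicity of a frequency is $N^2/B$.

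\begin{Def}
The spectrum $\cE$ is $D$-uniform if $n_*\le DN^2/B$.
\end{Def}

Both extreme cases are $2$-uniform.

Write the completely positive part of (\ref{GKLS}) as $\rho\mapsto\sum K_{ik,jl}\ku ik\rho\ku lj$. Detailed balance takes the form $K_{ik,jl}\,p_l=K_{lj,ki}\,p_j$ \cite{KFGV,TCDZ}. For $\beta>0$ it forces the Kossakowski matrix $K$ to be block diagonal, with one block for each $P_\omega$. The block $\omega=0$ is real, and the block $-\omega$ is determined by the block $\omega$. We allow $\beta=0$ as the limiting case in which this structure is kept.

The generator preserves each sector $\mathrm{span}\{\ku ij:(i,j)\in P_\omega\}$ \cite{Temme}. On the sector $\omega=0$ it is a classical Kolmogorov operator of size $N$. We study the other sectors, which describe the decay of coherences.

Let $\cP$ be the set of the $N(N-1)$ pairs with $i\neq j$. Its elements are written $a=(i,j)$ and $b=(k,l)$. The symbol $\av f$ denotes the average of $f_a$ over $a\in\cP$, while $\EE$ is the ensemble average.

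\section{Random Davies generators with resonances}\label{sec:ens}

As in Ref.~\cite{TCDZ}, we fill each allowed block of $K$ with a square Wishart matrix. Take independent centered Gaussian vectors with i.i.d.\ entries:
\begin{itemize}
\item $g_{ik}\in\mathbb C^{n_{ik}}$ for $E_i>E_k$, with complex entries of variance $1/n_{ik}$;
\item $g_{ii}\in\mathbb R^N$, with entries of variance $1/N$.
\end{itemize}
Put $g_{ki}=\overline{g_{ik}}$.

\begin{Def}
Let $w_{ik}>0$ satisfy $w_{ik}p_k=w_{ki}p_i$. The random Davies generator with mean rates $w_{ik}/N$ is given by (\ref{GKLS}) with
\begin{equation}
L_{\omega\alpha}=\sum_{(i,k)\in P_\omega}\sqrt{\frac{w_{ik}}N}\;g_{ik}^\alpha\,\ku ik,\qquad\alpha=1,\dots,n_\omega .
\end{equation}
\end{Def}

Detailed balance holds because $L_{-\omega,\alpha}=e^{\beta\omega/2}L_{\omega\alpha}^\dagger$. \emph{Throughout the paper} we assume that, for a constant $\Lambda$,
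\begin{equation}\label{A}
\Lambda^{-1}\le w_{ik}\le\Lambda,\qquad\Big|\sum_iw_{ik}-N\Big|\le\Lambda\sqrt\kappa .
\end{equation}
Constants $C$, and those implicit in $\asymp$, depend only on $\Lambda$ and on the parameters shown as subscripts.

\begin{Remark}
Suppose that the levels lie in $[0,1]$. The choice $w_{ik}=Np_i$ satisfies (\ref{A}) at any fixed temperature. The normalization of Ref.~\cite{TCDZ} is $w_{ik}=Np_k^{-1}/\sum_jp_j^{-1}$ for $i\ne k$ and $w_{kk}=1$. It satisfies (\ref{A}) when $\beta=O(\sqrt\kappa/N)$. Without resonances this is the range $\beta=O(N^{-1/2})$ of that work. At $\beta=0$ both choices give $w\equiv1$.
\end{Remark}

Let $M=\bigoplus_{\omega\ne0}M_\omega$ be the matrix of the rescaled operator $N(\cL+\idm)$ in the basis $(p_ip_j)^{1/4}\ku ij$, $(i,j)\in\cP$. Define
\begin{equation}
X_{ik}=X_{ki}=\|g_{ik}\|^2,\qquad y_k=\sum_iw_{ik}X_{ik}-N,\qquad V_a=-\tfrac12(y_i+y_j).
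\end{equation}
The variables $X_{ik}$, $i\le k$, are independent. For $i\neq k$, the product $n_{ik}X_{ik}$ has the Gamma distribution of shape $n_{ik}$. For $a,b$ in a common sector put
\begin{equation}
s_{ab}=\frac{\sqrt{w_{ik}w_{ki}w_{jl}w_{lj}}}{n_{ik}},\qquad\tilde s_{ab}=s_{ab}X_{ik}X_{jl},
\end{equation}
and let $s_{ab}=0$ otherwise. The matrix $S=(s_{ab})$ is symmetric.

The entries of a Wishart matrix are dependent. However, those which meet in one sector are independent once the classical rates are fixed.

\begin{Prop}\label{prop:str}
One has $M=V+F$, where $V=\mathrm{Diag}[V_a]$ and $F$ is Hermitian and block diagonal, with $F_{ab}=\sqrt{\tilde s_{ab}}\,\zeta_{ab}$. Superdecoherence sends $M$ to $V$. For fixed $\omega\ne0$, the variables $\zeta_{ab}$ belonging to distinct unordered pairs of elements of $P_\omega$ are independent of each other and of $X$. Each is distributed as a coordinate of a uniform unit vector in $\mathbb C^{n_{ik}}$ if $a\ne b$, and in $\mathbb R^N$ if $a=b$.
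\end{Prop}

\begin{proof}
The operator $\sum L_{\omega\alpha}^\dagger L_{\omega\alpha}$ is diagonal with entries $1+y_k/N$, which gives $V$. The completely positive part gives
\[
F_{ab}=N\Big(\frac{p_kp_l}{p_ip_j}\Big)^{1/4}K_{ik,jl}=(w_{ik}w_{ki}w_{jl}w_{lj})^{1/4}\,g_{jl}^\dagger g_{ik}.
\]
Since $i\ne j$, only off-diagonal elements of $K$ occur. Thus $\zeta_{ab}$ is the scalar product of the directions of $g_{jl}$ and $g_{ik}$. The directions with $E_i\ge E_k$ are uniform, independent, and independent of $X$.

Order each pair $a,b\in P_\omega$ so that $E_i\ge E_k$, and draw an arrow from $(i,k)$ to $(j,l)$. Different pairs give different arrows, and each arrow shifts both energies by $-\omega$. As the levels are distinct and $\omega\ne0$, the arrows form disjoint paths. Reveal the directions along each path. By rotation invariance, each new scalar product has the stated law given everything revealed before.
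\end{proof}

\section{Spectral properties of resonant Davies generators}\label{sec:res}

\subsection{Localization of the eigenoperators}

Each $M_\omega$ has simple spectrum almost surely, see Appendix~\ref{app:modes}. Choose $\psi$ uniformly among the $N(N-1)$ normalized eigenvectors of these blocks. Then choose $a\in\cP$ with probability $|\psi(a)|^2$, and set
\begin{equation}
\Xi=|\psi(a)|^{-2}-1 .
\end{equation}
If $\psi$ is spread evenly over $k$ matrix units, then $1+\Xi=k$. The mean inverse participation ratio is
\[
\mathcal I=\EE\sum_a|\psi(a)|^4=\EE\,(1+\Xi)^{-1}.
\]
Without resonances $\Xi=0$ and $\mathcal I=1$. The probabilities below refer jointly to $\cL$, $\psi$ and $a$.

\begin{Theorem}\label{thm:modes}
Assume (\ref{A}), and let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] For every non-degenerate spectrum, $\PP(\Xi>\lambda n_*^2/N)\le C\lambda^{-1/3}$.
\item[(b)] For every sequence of non-degenerate spectra with $B=o(N^2)$, and every $\theta>0$,
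\[
\PP(\Xi<N^{4-\theta}/B^3)\to0 .
\]
\item[(c)] For every $D$-uniform spectrum,
\begin{equation}
\PP\Big(\frac1\lambda\frac{N^3}{B^2}\le\Xi\le\lambda\frac{N^3}{B^2}\Big)\ge1-C_D\Big(\lambda^{-1/11}+\frac B{N^2}\Big).
\end{equation}
\end{enumerate}
In particular, along $D$-uniform sequences $\mathcal I\to1$ if $B/N^{3/2}\to\infty$, and $\mathcal I\to0$ if $B/N^{3/2}\to0$.
\end{Theorem}

The proof is given in Appendix~\ref{app:modes}. The scale in (c) has a simple meaning. A typical sector has dimension $n\asymp N/\kappa$. Its diagonal entries have spacing of order $\sqrt\kappa/n$ and are coupled by entries of order $n^{-1/2}$. The squared ratio of coupling to spacing is $n/\kappa\asymp N^3/B^2$. For $N\ll B\ll N^{3/2}$ this is large, but much smaller than $n$.

The next statement shows that all three phases occur and that (b) cannot be improved.

\begin{Prop}\label{prop:ex}
\begin{enumerate}
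\item[(i)] For every $\vartheta\in[1,2]$ there is a sequence of $18$-uniform spectra with $N\to\infty$ and $B\asymp N^\vartheta$.
\item[(ii)] Let $\cE=\{e_t+u:1\le t\le q,\ 1\le u\le h\}$, where $t,u$ are integers, $q\ge3$, and $1,e_1,\dots,e_q$ are rationally independent. Then $N=qh$, $B\asymp q^2h$, and
\[
\PP(\Xi>\lambda N^4/B^3)\le q^{-1}+C\lambda^{-1/2}.
\]
\item[(iii)] For $d$ non-interacting two-level systems with rationally independent splittings, $N=2^d$, $B=3^d$, and $\mathcal I\to1$ as $d\to\infty$.
\end{enumerate}
\end{Prop}

The proof is given in Appendix~\ref{app:ex}. Example (ii) describes a truncated oscillator together with a generic $q$-level atom. For $q\ll h\ll q^2$ it is localized, although $N^{4/3}\ll B\ll N^{3/2}$. Hence the exponent $4/3$ is optimal for general spectra, and uniformity cannot be dropped from Theorem~\ref{thm:modes}(c).

\subsection{Width of the spectrum and the classical density}

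Let $\nu$ and $\nu_{\rm cl}$ be the empirical eigenvalue distributions of $M$ and $V$. Up to an error $1/N$ in total variation, $\nu_{\rm cl}$ is the classical convolution of the empirical distribution of the numbers $-y_i/2$ with itself. Put $\Delta^2=\EE\int x^2d\nu(x)$, and let $W_2$ denote the quadratic Wasserstein distance.

\begin{Theorem}\label{thm:width}
Assume (\ref{A}). For every non-degenerate spectrum $\Delta^2\asymp B/N$. If $w\equiv1$, then
\begin{equation}\label{width}
\Delta^2=\frac{2N^2+(N-2)(B+1)}{2N(N-1)}=\Big(1+\frac B{2N}\Big)\big(1+O(N^{-1})\big).
\end{equation}
Along any sequence with $N\to\infty$, one has $\EE\,W_2(\nu,\nu_{\rm cl})^2/\Delta^2\to0$ if and only if $B/N\to\infty$.
\end{Theorem}

The proof is given in Appendix~\ref{app:mom}. The unscaled width is $\Delta/N\asymp\sqrt{B/N^3}$. At infinite temperature it depends on the levels only through $N$ and $B$. Without resonances we recover the value $1/\sqrt{2N}$ of Ref.~\cite{TCDZ}. Equally spaced levels give the smallest width, asymptotically $\sqrt2/N$.

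\begin{Remark}
Freiman's theorem \cite[Chapter 5]{TV} identifies the spectra with bounded $B/N$. If $B\le\kappa_0N$, then
\[
\cE\subset\{E_0+k_1\omega_1+\dots+k_d\omega_d:\ k_t=0,\dots,N_t-1\},
\]
where $d$ and $N_1\cdots N_d/N$ are bounded in terms of $\kappa_0$. Conversely, such an inclusion gives $B\le2^dN_1\cdots N_d$. Thus the quantum part of the generator survives in the density, in the sense of Theorem~\ref{thm:width}, exactly when the levels fill a positive fraction of the spectrum of boundedly many truncated harmonic oscillators.
\end{Remark}

\subsection{Spectral density for few Bohr frequencies}

Let $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$ be the Green's function.

\begin{Theorem}\label{thm:Pastur}
Assume (\ref{A}), and let $\eta=\im z>0$. For every non-degenerate spectrum the system
\begin{equation}\label{Pastur}
G_a=\EE\,\frac1{z-V_a-\sum_bs_{ab}G_b},\qquad a\in\cP,
\end{equation}
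has a unique solution with $\im G_a<0$, and
\begin{equation}
\EE\,\big|G_\nu(z)-\av G\big|\le C_\eta\,(\kappa^3/N)^{1/8}.
\end{equation}
\end{Theorem}

The error tends to zero for bounded $\kappa$. Up to passing to subsequences, Theorems~\ref{thm:width} and \ref{thm:Pastur} therefore cover every sequence of non-degenerate spectra. For one oscillator the system has an explicit limit.

\begin{Prop}\label{prop:osc}
Let $E_j=j/N$ and $w_{ik}=Np_i$, with $\beta\ge0$ fixed. Put
\[
\varphi(x)=\frac{e^{-\beta x}}{\int_0^1e^{-\beta t}dt},\qquad v(x)=\int_0^1\frac{\varphi(x')^2\,dx'}{1-|x-x'|}.
\]
Then $\nu$ converges weakly in probability to the probability measure with Green's function
\[
G(z)=2\int_0^1d\omega\int_0^{1-\omega}G_\omega(x)\,dx .
\]
Here $G_\omega$ is the unique bounded solution, with negative imaginary part, of
\begin{equation}\label{osc}
G_\omega(x)=\EE\bigg[z-\frac\chi2\sqrt{v(x)+v(x+\omega)}-e^{-\beta\omega}\varphi(x)\int_0^{1-\omega}\frac{\varphi(x')G_\omega(x')}{1-|x-x'|}\,dx'\bigg]^{-1},
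\end{equation}
and $\chi$ is a standard real Gaussian variable. For $\beta=0$ one has $v(x)=-\ln[x(1-x)]$.
\end{Prop}

Both statements are proved in Appendix~\ref{app:Pastur}.

\section{Conclusions}\label{sec:concl}

A non-degenerate stationary state does not by itself make a random Davies generator classical. Under (\ref{A}), the width of the spectrum is set by the number $B$ of Bohr frequencies, and the density is classical precisely when $B/N$ diverges. The eigenoperators are more sensitive to resonances. For uniform spectra they delocalize at $B\sim N^{3/2}$. In the range $N\ll B\ll N^{3/2}$ superdecoherence therefore preserves the density while changing the typical eigenoperator completely.

Our proofs use distinct levels in Proposition~\ref{prop:str}, and they do not cover resonances combined with degeneracies. They also leave open low Kossakowski rank, and mean rates violating (\ref{A}). The latter case includes the normalization of Ref.~\cite{TCDZ} at fixed $\beta>0$. Finally, the analogy with the Rosenzweig--Porter model suggests that, for uniform spectra, the level statistics within a typical sector change from Poisson to GUE at $B\sim N^{3/2}$. We have not proved this.

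\section*{Appendices}
\appendix

\section{Basic estimates and the width of the spectrum}\label{app:mom}

We use two standard facts.
\begin{itemize}
\item \textbf{Log-concavity} \cite[Section 5]{LV}. Products and linear images of log-concave distributions are log-concave. A log-concave density on $\mathbb R^d$ with covariance at least $t\idm$ is bounded by $C_dt^{-d/2}$.
\item \textbf{Variance drop} \cite{MB}. Let $f_b$ be functions of independent variables, and let each variable enter at most four of them. Then $\Var\sum_bf_b\le4\sum_b\Var f_b$. Indeed, each non-constant component of the orthogonal Hoeffding decomposition of the sum has at most four non-zero terms.
\end{itemize}

Define
\[
v_i=\sum_k\frac1{n_{ik}},\qquad r_a=\sum_bs_{ab},\qquad d_a^2=\sum_bs_{ab}^2,
\]
so that $\sum_iv_i=B$. For fixed $(i,k)$ there are exactly $n_{ik}-1$ choices of $(j,l)$ for which $a=(i,j)$ and $b=(k,l)$ lie in a common sector $\omega\ne0$. Also $\Lambda^{-2}\le n_{ik}s_{ab}\le\Lambda^2$ for such pairs. Consequently,
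\begin{equation}\label{count}
\sum_ar_a\asymp N^2-B,\qquad\sum_{j\neq i}r_{(i,j)}\le\Lambda^2N,\qquad r_{(i,j)}\le\Lambda^2v_i,\qquad\sum_ad_a^2\le\Lambda^4B .
\end{equation}
The first relation is an equality when $w\equiv1$. It follows that
\begin{equation}\label{avg}
\av r\le C,\qquad\av{r^2}\le C\kappa,\qquad\av{d^2}\le C\kappa/N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We have $\EE X_{ik}=1$, $\Var X_{ik}=1/n_{ik}$ for $i\ne k$, and $\Var X_{ii}=2/N$. Hence
\[
\Var y_i\asymp v_i,\qquad|\EE y_i|\le\Lambda\sqrt\kappa,\qquad\mathrm{Cov}(y_i,y_j)=w_{ij}w_{ji}/n_{ij}\ge0\quad(i\neq j).
\]
Therefore $\Delta_{\rm cl}^2:=\EE\av{V^2}\asymp\kappa$. Since $F$ is centered given $X$,
\[
\Delta^2=\Delta_{\rm cl}^2+\av r\asymp\kappa .
\]
If $w\equiv1$, then $4\,\EE V_a^2=v_i+v_j+2/N+2/n_{ij}$. Summing gives $\sum_a\EE V_a^2=(NB+N-2)/2$, and adding $N^2-B$ gives (\ref{width}).

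By the Hoffman--Wielandt inequality, $\EE W_2(\nu,\nu_{\rm cl})^2\le\av r\le C$. This proves convergence when $\kappa\to\infty$. Conversely, the triangle inequality with the point mass at zero gives
\[
\big(\EE W_2(\nu,\nu_{\rm cl})^2\big)^{1/2}\ge\Delta-\Delta_{\rm cl}\ge\frac{\av r}{2\Delta}.
\]
Along a subsequence with bounded $\kappa$, the width $\Delta$ is bounded, and $\av r$ is bounded away from zero by (\ref{count}).
\end{proof}

\section{Eigenvectors}\label{app:modes}

Given $M$, the pair $(\psi,a)$ has probability $|\psi(a)|^2/|\cP|$, so both of its marginals are uniform. We may therefore choose $a$ first, independently of $M$. Let $\mu$ be the eigenvalue of the sampled $\psi$.

Fix $a=(i,j)\in P_\omega$. Let $\mu_\alpha$ and $\psi_\alpha$ be the eigenvalues of $M_\omega$, in increasing order, and their eigenvectors. Let $\mu'_\gamma$ be the ordered eigenvalues of the minor obtained by deleting $a$. Let $c_\gamma$ be the coordinates of the column $(F_{ba})_{b\ne a}$ in the eigenbasis of this minor.

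For $b\ne a$ in $P_\omega$ we have $2\le n_{ik}\le n_*$, and $\zeta_{ab}$ has the density
\begin{equation}\label{disc}
\frac{n_{ik}-1}\pi\,(1-|\zeta|^2)^{n_{ik}-2},\qquad|\zeta|<1 .
\end{equation}
By Proposition~\ref{prop:str}, the column has a density given $X$ and the minor. Thus all $c_\gamma$ are non-zero almost surely. The same holds for every principal submatrix, so by induction on the size all their spectra are simple and interlace strictly. The $\mu_\alpha$ are the solutions of
\begin{equation}\label{sec}
t-\sum_\gamma\frac{|c_\gamma|^2}{t-\mu'_\gamma}=M_{aa},
\end{equation}
and
\begin{equation}\label{xi}
|\psi_\alpha(a)|^{-2}=1+\xi(\mu_\alpha),\qquad\xi(t)=\sum_\gamma\frac{|c_\gamma|^2}{(t-\mu'_\gamma)^2}.
\end{equation}
In particular $\Xi=\xi(\mu)$.

\subsection{Upper bounds}

Call $a$ \emph{terminal} if $E_i+\omega\notin\cE$. Let $I_\omega$ be the set of levels occurring in $P_\omega$, and put
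\[
v_a^\circ=\sum_{k\notin I_\omega}\frac1{n_{ik}}.
\]
Let $\cH_a$ be the $\sigma$-field generated by the directions of all the vectors $g$, and by all the variables $X$ except $X_{ki}=X_{ik}$ with $k\notin I_\omega$.

\begin{Lemma}\label{lem:avg}
Let $a$ be terminal, with $v_a^\circ>0$. All entries of $M_\omega$ except $M_{aa}$ are $\cH_a$-measurable. For every $\cH_a$-measurable random Borel set $J$, of Lebesgue measure $|J|$, and every $x>0$,
\begin{equation}\label{upper}
\PP(\mu\in J\mid a)\le\frac{C\,\EE|J|}{\sqrt{v_a^\circ}},\qquad
\PP(\Xi>x\mid a)\le C\sqrt{\frac{n_\omega r_a}{x\,v_a^\circ}} .
\end{equation}
\end{Lemma}

\begin{proof}
For $k\notin I_\omega$, the variable $X_{ki}$ enters $M_\omega$ only through $y_i$. Since $a$ is terminal, no other pair of $P_\omega$ contains $i$. This proves the measurability claim.

Given $\cH_a$, the entry $M_{aa}$ is a translate of $-\frac12\sum_{k\notin I_\omega}w_{ki}X_{ki}$. This sum of independent Gamma variables is log-concave, with variance at least $v_a^\circ/(4\Lambda^2)$. Its density is therefore at most $C/\sqrt{v_a^\circ}$.

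The left side of (\ref{sec}) has derivative $1+\xi(t)$. It maps each component of $\mathbb R\setminus\{\mu'_\gamma\}$ bijectively onto $\mathbb R$. By (\ref{xi}) and a change of variables,
\[
\int\sum_\alpha|\psi_\alpha(a)|^2\,1_J(\mu_\alpha)\,dM_{aa}=|J| .
\]
This proves the first inequality. For the second, take $J=\{t:\xi(t)>x\}$. Then
\[
|J|\le\sum_\gamma\int\min\Big(1,\frac{|c_\gamma|^2}{x(t-\mu'_\gamma)^2}\Big)dt=\frac4{\sqrt x}\sum_\gamma|c_\gamma| .
\]
Finally, $\EE\sum_\gamma|c_\gamma|^2\le r_a$ implies $\EE\sum_\gamma|c_\gamma|\le\sqrt{n_\omega r_a}$.
\end{proof}

Let $T(x)$ count the ordered pairs $(j,k)$ with $E_j+E_k=x$. The number of non-terminal pairs is at most $\sum_iT(2E_i)$. Moreover $\sum_xT(x)^2=\sum_\omega n_\omega^2\le2n_*N^2$. The Cauchy--Schwarz inequality and the bound $|I_\omega|\le2n_*$ give, respectively,
\begin{equation}\label{term}
\PP(a\text{ is not terminal})\le C\sqrt{n_*/N},\qquad v_a^\circ\ge\frac N{2n_*}\quad\text{if }n_*\le N/4 .
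\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(a)]
We may assume $\lambda\ge8$. If $n_*/N\le\lambda^{-2/3}$, then (\ref{upper}), (\ref{term}) and $\av r\le C$ bound the probability by $C\lambda^{-1/3}+C\lambda^{-1/2}$. Otherwise we use $\EE(1+\Xi\mid M,a)=n_\omega\le n_*$. Markov's inequality then gives the bound $N/(\lambda n_*)\le\lambda^{-1/3}$.
\end{proof}

\subsection{Lower bounds}

Fix $0<\epsilon\le(2e)^{-2}$, and put $\tau^2=\epsilon/(\Lambda^2n_*)$. Let $\Omega_a$ be the event that $\tilde s_{ab}\ge\tau^2$ for all $b\in P_\omega\setminus\{a\}$. It depends only on the variables $X$ with both indices in $I_\omega$.

\begin{Lemma}\label{lem:ball}
One has $\PP(\Omega_a^c)\le4e^2\epsilon$. On $\Omega_a$, conditionally on $X$ and the minor, every set $\Gamma$ of $m$ indices satisfies
\[
\PP\Big(\sum_{\gamma\in\Gamma}|c_\gamma|^2\le t\Big)\le C_m(t/\tau^2)^m,\qquad t>0 .
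\]
\end{Lemma}

\begin{proof}
Write $n=n_{ik}$. If $\tilde s_{ab}<\tau^2$, then $X_{ik}$ or $X_{jl}$ is less than $t_0=\sqrt{\epsilon n/n_*}\le1/(2e)$. Each of these events has probability at most
\[
\frac{(nt_0)^n}{n!}\le(et_0)^n\le(et_0)^2\,2^{2-n}\le\frac{2e^2\epsilon}{n_*}.
\]
A union bound over $b$ proves the first claim.

The density (\ref{disc}) is log-concave and rotation invariant. On $\Omega_a$ the column $(F_{ba})_{b\neq a}$, viewed as a real vector, is therefore conditionally log-concave with covariance at least $\frac12\tau^2\idm$. The same holds for its orthogonal projection $(c_\gamma)_{\gamma\in\Gamma}\in\mathbb R^{2m}$, whose density is thus at most $C_m\tau^{-2m}$.
\end{proof}

Fix an integer $m\ge2$, and put
\[
A=\sqrt{\kappa/\epsilon},\qquad\delta=\frac{A\kappa}{\epsilon N},\qquad\Theta=\frac{N^2}{\kappa^3n_*},\qquad x=\frac\Theta\lambda .
\]
Then $\delta^2/\tau^2=\Lambda^2\epsilon^{-4}/\Theta$. Call $\mu_\alpha$ \emph{regular} if
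\[
\alpha+m\le n_\omega,\qquad|\mu_\alpha|\le A,\qquad\mu_{\alpha+m}-\mu_\alpha\le\delta .
\]

The expected fraction of eigenvalues outside $[-A,A]$ is at most $\Delta^2/A^2\le C\epsilon$. In each sector, discard the $m$ largest eigenvalues lying in $[-A,A]$. For the remaining ones in this interval, the differences $\mu_{\alpha+m}-\mu_\alpha$ sum to at most $2mA$. Hence the sector has at most $m+2mA/\delta$ irregular eigenvalues in $[-A,A]$. There are $B-1$ sectors and $\psi$ is uniform, so $\mu$ is irregular with probability at most $C_m(\epsilon+B/N^2)$. Together with Lemma~\ref{lem:ball}, this gives
\begin{equation}\label{red}
\PP(\Xi<x)\le C_m\Big(\epsilon+\frac B{N^2}\Big)+\av\Pi,\qquad
\Pi_a=\EE\Big[1_{\Omega_a}\sum_{\mu_\alpha\ \rm regular}|\psi_\alpha(a)|^2\,1_{\xi(\mu_\alpha)<x}\Big].
\end{equation}
By interlacing, a regular eigenvalue satisfies
\begin{equation}\label{Q}
\xi(\mu_\alpha)\ge Q_\alpha/\delta^2,\qquad Q_\alpha=|c_\alpha|^2+\dots+|c_{\alpha+m-1}|^2 .
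\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(b)]
By (\ref{Q}) and Lemma~\ref{lem:ball},
\[
\Pi_a\le\sum_{\alpha\le n_\omega-m}\PP(\Omega_a,\ Q_\alpha<x\delta^2)\le C_mN(\epsilon^4\lambda)^{-m}.
\]
Take $\lambda=N^\theta$ and $m>1/\theta$. In (\ref{red}) let $N\to\infty$ and then $\epsilon\to0$. The claim follows, since $n_*\le N$ implies $\Theta\ge N^4/B^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(c)]
Now $n_*\le DN/\kappa$, so the upper bound follows from (a). Since $\Theta\ge N^3/(DB^2)$, it remains to prove that
\[
\PP(\Xi<\Theta/\lambda)\le C_D(\lambda^{-1/11}+B/N^2)
\]
for large $\lambda$. Take $m=2$ and $\epsilon=\lambda^{-1/11}$. By (\ref{red}) it suffices to show that $\av\Pi\le C_D\epsilon$.

\emph{Case $n_*\le\epsilon^2N$.} By (\ref{term}), non-terminal pairs contribute at most $C\epsilon$. Let $a$ be terminal. On $\Omega_a$ put
\[
J=\{t\in[-A,A]:\ \min_\gamma|t-\mu'_\gamma|\le\delta,\ \xi(t)<x\},
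\]
and let $J$ be empty otherwise. This set is $\cH_a$-measurable, and $\Pi_a\le\PP(\mu\in J\mid a)$. For fixed $t$, apply Lemma~\ref{lem:ball} to the single index of the nearest $\mu'_\gamma$. It gives $\PP(t\in J)\le Cx\delta^2/\tau^2$. By Lemma~\ref{lem:avg} and (\ref{term}),
\[
\Pi_a\le C\sqrt{\frac{n_*}N}\;A\,\frac{x\delta^2}{\tau^2}\le\frac{C_D}{\epsilon^{9/2}\lambda}\le C_D\epsilon .
\]

\emph{Case $n_*>\epsilon^2N$.} Here $\kappa\le D\epsilon^{-2}$, and so $n_*/\Theta\le D^2\kappa\le D^3\epsilon^{-2}$. Lemma~\ref{lem:ball} with two indices and an integration by parts give
\[
\EE\big[1_{\Omega_a}Q_\alpha^{-1}1_{Q_\alpha<t}\big]\le Ct/\tau^4 .
\]
For regular eigenvalues $|\psi_\alpha(a)|^2\le\delta^2/Q_\alpha$, by (\ref{xi}) and (\ref{Q}). Taking $t=x\delta^2$ and summing over $\alpha$, we obtain
\[
\Pi_a\le Cn_*\frac{x\delta^4}{\tau^4}\le\frac{C\,n_*}{\Theta\,\epsilon^8\lambda}\le\frac{C_D}{\epsilon^{10}\lambda}=C_D\epsilon .
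\]

This proves (c). The two limits of $\mathcal I=\EE(1+\Xi)^{-1}$ follow from (a) and (c), respectively.
\end{proof}

\section{Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\emph{Case (i).} We use a union of parabolas, a device from the theory of generalized Sidon sets \cite{CRV}. For an odd prime $q$ and an integer $1\le h\le q-1$, let
\[
\cE=\{x+\sqrt2\,(tx^2\bmod q):\ x=1,\dots,q-1,\ t=1,\dots,h\}.
\]
Then $N=(q-1)h$ and $B\le4q^2$. A representation of a non-zero difference $u+\sqrt2u'$, with given parameters $t,t'$, requires
\[
tx^2-t'(x-u)^2-u'\equiv0\pmod q .
\]
Since $(u,u')\not\equiv(0,0)$, the left side is a non-zero polynomial in $x$ of degree at most two. Thus $n_*\le2h^2\le18N^2/B$. Also $B\ge N(N-1)/n_*\ge(q-1)^2/4$, so $B\asymp q^2$. It remains to choose $h\asymp q^{2/\vartheta-1}$.

\emph{Case (ii).} The spectrum consists of $q$ ladders, and $B=(q^2-q+1)(2h-1)$. With probability at least $1-1/q$, the levels $i$ and $j$ lie on different ladders. Such a pair is terminal, it has $n_\omega\le h$, and $I_\omega$ is contained in these two ladders. The other ladders give $v_a^\circ\ge q-2$. If $i$ is the $u$th level of its ladder, then
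\[
r_a\le\Lambda^2\sum_{u'=1}^h\frac1{q\,(h-|u-u'|)} .
\]
The average of the right side over $u$ is at most $2\Lambda^2/q$. Lemma~\ref{lem:avg} gives
\[
\PP(\Xi>x)\le q^{-1}+C\sqrt{h/(q^2x)},
\]
and $h/q^2\asymp N^4/B^3$.

\emph{Case (iii).} Levels correspond to $\{0,1\}^d$ and frequencies to $\{-1,0,1\}^d$, so every pair is terminal. If $i$ and $j$ differ in $T$ coordinates, then
\[
n_\omega=2^{d-T},\qquad v_a^\circ=(3/2)^d-(1+2^{-T})(3/2)^{d-T}.
\]
With probability tending to one $T=d/2+o(d)$, and then $n_\omega/v_a^\circ=(2\sqrt2/3)^{d+o(d)}\to0$. Lemma~\ref{lem:avg} and $\av r\le C$ show that $\Xi\to0$ in probability.
\end{proof}

\section{Pastur equation}\label{app:Pastur}

The row sums $r_a$ need not be bounded, even for equally spaced levels. We therefore need a stability estimate which does not involve the norm of $S$.

\begin{Lemma}\label{lem:stab}
Let $u,u'\in\mathbb C^{\cP}$ have entries with negative imaginary parts and moduli at most $1/\eta$. Suppose that
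\begin{equation}\label{approx}
1/u_a=z-V_a-(Su)_a+e_a,\qquad1/u'_a=z-V_a-(Su')_a+e'_a .
\end{equation}
Put $x_a=|u_a-u'_a|$ and $U=\{a:|e_a|,|e'_a|\le\eta/2\}$. Then
\[
\frac{\eta^2}2\av{x^21_U}\le\frac2\eta\av{|e|+|e'|}+\frac4{\eta^2}\av{r1_{U^c}} .
\]
\end{Lemma}

\begin{proof}
Let $f=-\im u$, $f'=-\im u'$ and $h=\sqrt{ff'}\le1/\eta$. For $a\in U$, the imaginary part of (\ref{approx}) gives $f_a/|u_a|^2\ge\eta/2+(Sf)_a$, and likewise for $f'$. By the Cauchy--Schwarz inequality,
\[
\frac{h_a}{|u_au'_a|}\ge\frac\eta2+(Sh)_a .
\]
Subtracting the two equations gives $x_a/|u_au'_a|\le(Sx)_a+|e_a|+|e'_a|$. Hence
\begin{equation}\label{point}
\frac{x_a^2}{h_a}\Big(\frac\eta2+(Sh)_a\Big)\le x_a(Sx)_a+x_a(|e_a|+|e'_a|),\qquad a\in U.
\end{equation}
Since $S$ is symmetric and $2x_ax_b\le x_a^2h_b/h_a+x_b^2h_a/h_b$,
\[
\sum_{a,b\in U}s_{ab}x_ax_b\le\sum_{a\in U}\frac{x_a^2}{h_a}(Sh)_a .
\]
Sum (\ref{point}) over $U$, cancel these terms, and use $x\le2/\eta$ in the remaining ones.
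\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Pastur}]
\emph{Existence and uniqueness.} The right side of (\ref{Pastur}) maps the compact convex set $\{|G_a|\le1/\eta,\ \im G_a\le0\}$ continuously into itself, and has negative imaginary part. Brouwer's theorem gives a solution.

For two solutions $G,G'$ put $x=|G-G'|$, $f=-\im G$ and $\pi_a=\EE|z-V_a-(SG)_a|^{-2}$. Define $f'$ and $\pi'$ in the same way. Then
\[
f=\pi(\eta+Sf),\qquad f'=\pi'(\eta+Sf'),\qquad x\le\sqrt{\pi\pi'}\,Sx .
\]
The preceding proof applies with $\sqrt{\pi\pi'}$ in place of $|uu'|$ and with no errors. It gives $x=0$.

We now compare two approximate solutions of (\ref{approx}). Put $\epsilon_N=\sqrt{\kappa/N}\le1$.

\emph{The resolvent.} Let $R=(z-M)^{-1}$ and $u_a=R_{aa}$. Let $R^{(a)}$ be the resolvent of the minor of $M_\omega$ with $a$ deleted. By the Schur complement formula, (\ref{approx}) holds with
\begin{align*}
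e_a={}&-F_{aa}+s_{aa}R_{aa}+\sum_{b\ne a}s_{ab}\big(R_{bb}-R^{(a)}_{bb}\big)+\sum_{b\ne a}(s_{ab}-\tilde s_{ab})R^{(a)}_{bb}-Z_a,\\
Z_a={}&\sum_{b,c\ne a}F_{ab}R^{(a)}_{bc}F_{ca}-\sum_{b\ne a}\tilde s_{ab}R^{(a)}_{bb}.
\end{align*}
We estimate the terms in order.
\begin{itemize}
\item One has $\EE|F_{aa}|\le d_a\sqrt{\Lambda^2N\,s_{aa}^{-1}}\wedge\Lambda N^{-1/2}\le\Lambda N^{-1/2}$ and $s_{aa}|R_{aa}|\le d_a/\eta$.
\item We have $R_{bb}-R^{(a)}_{bb}=R_{ba}R_{ab}/R_{aa}$ and $\sum_b|R_{ab}|^2=\sum_b|R_{ba}|^2=|\im R_{aa}|/\eta$. The first sum is therefore at most $\max_bs_{ab}/\eta\le d_a/\eta$ in modulus.
\item For $b\neq a$ one has $\EE|X_{ik}X_{jl}-1|\le\sqrt{3/n_{ik}}$. The second sum thus has mean modulus at most $C_\eta\sum_bs_{ab}^{3/2}\le C_\eta\sqrt{r_a}\,d_a$.
\item Given $X$ and the minor, the $F_{ab}$ are independent and rotation invariant, with variance $\tilde s_{ab}$ and fourth moment at most $2\tilde s_{ab}^2$. Hence
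\[
\EE|Z_a|^2\le\EE\sum_{b,c\ne a}\tilde s_{ab}\tilde s_{ac}|R^{(a)}_{bc}|^2\le\eta^{-2}\sum_{b\ne a}\EE\tilde s_{ab}^2\le4d_a^2/\eta^2 .
\]
\end{itemize}
By (\ref{avg}), these bounds give $\EE\av{|e|}\le C_\eta\epsilon_N$.

\emph{The comparison vector.} Let $u'_a=(z-V_a-(SG)_a)^{-1}$. Then $\EE u'=G$, and (\ref{approx}) holds with $e'=S(u'-G)$. A level occurs in at most two pairs of a sector. Thus each variable $X$ enters at most four of the $u'_b$ in that sector, and the variance drop bound gives
\[
\EE|e'_a|^2\le4d_a^2/\eta^2,\qquad\EE\Big|\sum_{b\in P_\omega}(u'_b-G_b)\Big|^2\le4n_\omega/\eta^2 .
\]
Since $\sum_\omega\sqrt{n_\omega}\le N\sqrt B$, both $\EE\av{|e'|}$ and $\EE|\av{u'}-\av G|$ are at most $C_\eta\epsilon_N$.

\emph{Conclusion.} Markov's inequality gives $\EE\av{1_{U^c}}\le C_\eta\epsilon_N$. By (\ref{avg}) and the Cauchy--Schwarz inequality, $\EE\av{r1_{U^c}}\le C_\eta\sqrt{\kappa\epsilon_N}$. Lemma~\ref{lem:stab} now gives $\EE\av{|u-u'|^2}\le C_\eta\sqrt{\kappa\epsilon_N}$. As $G_\nu=\av u$,
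\[
\EE|G_\nu-\av G|\le C_\eta(\kappa\epsilon_N)^{1/4}=C_\eta(\kappa^3/N)^{1/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Fix $\omega\in(0,1)$. The integral kernel in (\ref{osc}) is symmetric and bounded. The uniqueness argument above therefore applies with integrals in place of sums; all terms are integrable by (\ref{point}).

Consider the sector $\omega_N=\lceil N\omega\rceil/N$, and label its pairs by their lower levels. Then
\[
s_{ab}=e^{-\beta\omega_N}\frac{(Np_j)(Np_l)}{N-|j-l|},\qquad N-|j-l|\ge N\omega .
\]
Since $|G_b|\le1/\eta$, the functions $j/N\mapsto(SG)_a$ are uniformly bounded and uniformly Lipschitz. After interpolation, every subsequence has a further subsequence converging uniformly to some function $\Sigma$ with $\im\Sigma\le0$.

If $j/N\to x\in(0,1-\omega)$, then $V_a$ is a sum of $O(N)$ independent centered variables with fourth moments $O(N^{-2})$. Its variance tends to $\frac14(v(x)+v(x+\omega))$. By Lyapunov's theorem,
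\[
G_a\to\EE\Big[z-\frac\chi2\sqrt{v(x)+v(x+\omega)}-\Sigma(x)\Big]^{-1}.
\]
By bounded convergence this limit solves (\ref{osc}), and by uniqueness the whole sequence converges.

The sectors $\pm\omega_N$ give the same equations. Bounded convergence in $\omega$ therefore yields $\av G\to G(z)$. Here $\kappa<2$, so Theorem~\ref{thm:Pastur} gives $G_\nu(z)\to G(z)$ in probability for every $z$ with $\im z>0$. Theorem~\ref{thm:width} gives tightness, and weak convergence in probability follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Davies} E.~B. Davies, Markovian master equations, Commun. Math. Phys. \textbf{39}, 91 (1974).
\bibitem{Alicki} R. Alicki, On the detailed balance condition for non-Hamiltonian systems, Rep. Math. Phys. \textbf{10}, 249 (1976).
\bibitem{KFGV} A. Kossakowski, A. Frigerio, V. Gorini and M. Verri, Quantum detailed balance and KMS condition, Commun. Math. Phys. \textbf{57}, 97 (1977).
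\bibitem{Lemon} S. Denisov, T. Laptyeva, W. Tarnowski, D. Chru\'sci\'nski and K. \.Zyczkowski, Universal spectra of random Lindblad operators, Phys. Rev. Lett. \textbf{123}, 140403 (2019).
\bibitem{PRE} W. Tarnowski, I. Yusipov, T. Laptyeva, S. Denisov, D. Chru\'sci\'nski and K. \.Zyczkowski, Random generators of Markovian evolution: a quantum-classical transition by superdecoherence, Phys. Rev. E \textbf{104}, 034118 (2021).
\bibitem{TCDZ} W. Tarnowski, D. Chru\'sci\'nski, S. Denisov and K. \.Zyczkowski, Random Lindblad operators obeying detailed balance, arXiv:2304.02960.
\bibitem{Faces} W. Tarnowski, D. Chru\'sci\'nski, S. Denisov and K. \.Zyczkowski, The many faces of random Markov generators, arXiv:2612.42745.
\bibitem{Temme} K. Temme, Lower bounds to the spectral gap of Davies generators, J. Math. Phys. \textbf{54}, 122110 (2013).
\bibitem{Basso} J. Basso, S. Ganguly, A. Sinclair, N. Srivastava, Z. Stier and T.-D. Vuong, On quantum to classical comparison for Davies generators, arXiv:2510.07267.
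\bibitem{RP} N. Rosenzweig and C.~E. Porter, ``Repulsion of energy levels'' in complex atomic spectra, Phys. Rev. \textbf{120}, 1698 (1960).
\bibitem{Kravtsov} V.~E. Kravtsov, I.~M. Khaymovich, E. Cuevas and M. Amini, A random matrix model with localization and ergodic transitions, New J. Phys. \textbf{17}, 122002 (2015).
\bibitem{vSW} P. von Soosten and S. Warzel, Non-ergodic delocalization in the Rosenzweig--Porter model, arXiv:1709.10313.
\bibitem{Benigni} L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices, arXiv:1711.07103.
\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s and J. Henheik, On a Rosenzweig--Porter-type model, arXiv:2607.02446.
\bibitem{Wegner} F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B \textbf{44}, 9 (1981).
\bibitem{SW} B. Simon and T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, Commun. Pure Appl. Math. \textbf{39}, 75 (1986).
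\bibitem{ESY} L. Erd\H{o}s, B. Schlein and H.-T. Yau, Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices, Ann. Probab. \textbf{37}, 815 (2009).
\bibitem{Pastur} L.~A. Pastur, On the spectrum of random matrices, Theor. Math. Phys. \textbf{10}, 67 (1972).
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Universality for general Wigner-type matrices, Probab. Theory Relat. Fields \textbf{169}, 667 (2017).
\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University Press (2006).
\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms \textbf{30}, 307 (2007).
\bibitem{MB} M. Madiman and A. Barron, Generalized entropy power inequalities and monotonicity properties of information, IEEE Trans. Inf. Theory \textbf{53}, 2317 (2007).
\bibitem{CRV} J. Cilleruelo, I. Ruzsa and C. Vinuesa, Generalized Sidon sets, Adv. Math. \textbf{225}, 2786 (2010).
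\end{thebibliography}

\end{document}
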